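\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}

\title{Fast and Low-Memory Correlated Equilibria for\\ Extensive-Form Games with Small Public States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extensive-form correlated equilibrium (EFCE) is a standard solution concept for general-sum games with imperfect information. General methods that compute it to high accuracy either walk the whole game tree on each of a large number of iterations, or take time exponential in the size of the public states. In this paper, we use baselines to avoid both costs in perfect-recall games with any fixed number of players. We give a deterministic rule for choosing which public state to evaluate next. It solves a depth-limited game with $L$ leaves to accuracy $\eps$ with $L\cdot\mathrm{poly}(m,\log(L/\eps))$ calls to an exact value function, where $m$ bounds the number of information sets and actions along one public trajectory. We then apply the rule recursively. If a game has $N$ public states, and its depth, branching and public state size are at most $k$, then for any fixed $\alpha>0$ we compute an $\eps$-EFCE in time $N^{1+\alpha}\,\mathrm{poly}(k,\log(1/\eps))$ with only $\mathrm{poly}(k,\log(1/\eps))$ working memory.
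\end{abstract}

\section{Introduction}

Sequential games with hidden information are usually written as \emph{extensive-form games (EFGs)}. Strong programs for large EFGs search the \emph{public tree}, whose nodes are the situations that an outside observer can tell apart. They cut the search off at some depth and call a value function at each leaf \cite{Burch14,Moravcik17}. These calls dominate the running time, because algorithms such as Counterfactual Regret Minimization \cite{Zinkevich07} evaluate every leaf again on every iteration.

Sampling avoids this by following one trajectory at a time \cite{Lanctot09}, and \emph{baselines} supply values for the parts of the tree that were not visited \cite{Schmid19}. Davis, Schmid and Bowling \cite{Davis19} showed that when trajectories are drawn from the public tree, a suitable baseline makes the resulting values exact. They also found that baselines reduce the number of leaf evaluations needed in depth-limited search. They left two questions open. The first is how to choose, in a principled way, which part of the game to update. The second is how to avoid using memory that grows with the game tree.

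That work concerns two-player zero-sum games. With more players or general payoffs, a standard tractable target is the \emph{extensive-form correlated equilibrium (EFCE)} \cite{vonStengel08}, and both questions become harder. Regret minimization stores values for the whole game and needs $\mathrm{poly}(1/\eps)$ iterations \cite{Farina22,Anagnostides22}. Ellipsoid methods reach high accuracy \cite{Huang08,Farina24}, but they perform a tree walk on each iteration in a space whose dimension grows with the game, so their time bounds are at least quadratic. There is also an obstacle to updating one part of the game at a time. A single random draw has to coordinate all players in all subgames, so results obtained at different times in different subgames cannot simply be averaged.

In this work, we answer both questions for general-sum games with a fixed number of players and small public states. We first show that evaluations made at different times can be combined into one correlation device, provided that the strategies involved are close in ratio and certain averages agree (Theorem~\ref{thm:glue}). The dual variables of these averages form a baseline. We then search over baselines with a cutting-plane method that evaluates at most one leaf per iteration, and that rarely makes a large change to the strategy leading to a leaf. The average number of evaluations per leaf is polynomial in the size of one public trajectory, and polylogarithmic in the number of leaves and in $1/\eps$ (Theorem~\ref{thm:trunk}).

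The output of this procedure is itself a valid leaf evaluation, so it can be used recursively. Suppose that a game has $N$ public states, and that its depth, branching and public state size are polylogarithmic in $N$. Then, for any fixed $\alpha>0$, we compute an EFCE with inverse-polynomial error in time $O(N^{1+\alpha})$ and polylogarithmic working memory (Theorem~\ref{thm:memory}). Our results are theoretical: the polynomial factors have high degree, and we report no experiments.

\section{Background}\label{sec:bg}

We consider finite EFGs with $n$ players and chance, with utilities $u_i\in[-1,1]$. Throughout, $n$ is a fixed constant. Each history $h$ lies in an \emph{(augmented) information set} $I_i(h)$ of each player $i$, whether or not that player acts \cite{Burch14}. We assume \emph{perfect recall}: histories in the same information set of a player have the same sequence of earlier information sets and actions of that player. We write $A(I)$ for the actions at $I$, and $\pi_c(h)$ for the product of the chance probabilities leading to $h$.

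As in \cite{Davis19}, the game has a \emph{public tree}. The histories are partitioned into \emph{public states}, each of which is a union of information sets of every player. The root contains only the empty history, and the successors of the histories in a public state lie in its children. Each public state is terminal or has a single acting player, possibly chance. Let $\I_i(S)$ be the information sets of player $i$ in the public state $S$, and let $\I(S)$ be their disjoint union over players.

A \emph{range} at $S$ is a vector $r\in[0,1]^{\I(S)}$ that arises from some behavioral strategy profile, where $r(J)$ is the probability that the owner of $J$ takes all of their own actions leading to $J$. A \emph{pure profile} $\omega=(\omega_1,\dots,\omega_n)$ for the subgame at $S$ fixes an action at every decision at or below $S$. Let $u_i(h|\omega)$ be the expected utility of playing $\omega$ from $h$. The \emph{counterfactual value} of $J\in\I_i(S)$ and the utility of player $i$ in the subgame are
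\[
u_r(J|\omega)=\sum_{h\in J}\pi_c(h)\prod_{i'\ne i}r(I_{i'}(h))\;u_i(h|\omega),
\qquad
U_{r,i}(\omega)=\sum_{J\in\I_i(S)}r(J)\,u_r(J|\omega).
\]
Both lie in $[-1,1]$, since their weights are probabilities of disjoint events.

\subsection{Correlated equilibria}

A \emph{sequence} is a pair $s=(I,a)$ with $a\in A(I)$, and we write $I(s)=I$. For sequences of one player, $\tau\sqsubseteq s$ means that $\tau=s$ or that $\tau$ is played on the way to $I(s)$. We write $I\sqsubseteq s$ if $(I,a)\sqsubseteq s$ for some $a$.

A \emph{correlation device} draws a pure profile $\omega$ from a distribution $\mu$ before play. It reveals each recommended action to its owner when the information set is reached. A \emph{deviation} of player $i$ is a set of sequences, called \emph{triggers}, none of which precedes another, together with a pure strategy $y^\tau$ from $I(\tau)$ onward for each trigger $\tau$. The player obeys until a trigger $\tau$ is recommended, and then plays $y^\tau$. The \emph{gain} of the deviation is the resulting increase in $\E_\mu[U_{r,i}]$. A distribution for the whole game is an \emph{$\eps$-EFCE} if no deviation gains more than $\eps$ \cite{vonStengel08,Farina22}. Ignoring all recommendations is a deviation, so an $\eps$-EFCE is also an $\eps$-coarse correlated equilibrium.

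\subsection{Depth-limited solving}

A vector $v\in[-1,1]^{\I(S)}$ is a \emph{$\delta$-evaluation} of $(S,r)$ if there is a distribution $\mu$ over pure profiles of the subgame, called a \emph{witness}, such that for every player $i$ and every $J\in\I_i(S)$:
\begin{itemize}
\item[(E1)] $\E_\mu[u_r(J|\omega_i^*,\omega_{-i})]\le v(J)$ for every pure strategy $\omega_i^*$;
\item[(E2)] $r(J)\,\E_\mu[u_r(J|\omega)]\ge r(J)v(J)-\delta$;
\item[(E3)] no deviation in the subgame gains more than $\delta$.
\end{itemize}
The counterfactual best response values of any Nash equilibrium of the subgame form a $0$-evaluation, so this includes the usual exact value function. At the root of the game, a witness is a $\delta$-EFCE.

A \emph{trunk} is a connected set of nonterminal public states with topmost state $S$. Its \emph{leaves} are the children of its states that are not themselves in it, and $L$ is their number. A behavioral strategy in the trunk has a \emph{plan} $x_i$, where $x_i(s)$ is the product of the player's probabilities from $S$ up to and including $s$. We add an empty sequence with $x_i(\emptyset)=1$, and we also write $\omega_i$ and $y^\tau$ for the $0/1$ plans of pure strategies. For an information set $J$ in the trunk or at a leaf, $s(J)$ is its owner's last trunk sequence before $J$ (or $\emptyset$), and $J^\uparrow$ is its ancestor in $\I(S)$. A range $r$ at $S$ and a profile of plans $x$ give the leaf ranges
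\[
r^x(J)=r(J^\uparrow)\,x(s(J)).
\]
The \emph{path sequences} of a leaf $\ell$ are $\emptyset$ and all trunk sequences $(I,a)$ such that $I$ lies in an ancestor of $\ell$. This includes actions that lead away from $\ell$. A \emph{path plan} is a plan restricted to these sequences. We let $m\ge2$ bound, for each player and leaf, both the number of path sequences and the number of information sets at the leaf.

\section{Baseline framework for correlated play}\label{sec:framework}

If leaves are evaluated at different times, then each leaf ends up with its own mixture of evaluations. These mixtures can be incompatible even when their average ranges agree. Suppose that a player holds one of two cards and chooses whether to stay in, after which a public coin selects one of two leaves. The first leaf was evaluated at the ranges $(1,1)$ and $(0,0)$, and the second at $(1,0)$ and $(0,1)$, all with weight $1/2$. To realize the first mixture, a device must always recommend the same action for both cards. To realize the second, it must never do so. The device does not see the cards or the coin, so it cannot do both.

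This difficulty disappears for strategies that are close to a common fully mixed strategy.

\paragraph{Cells and labels.}
A \emph{cell} $c$ consists of a leaf and a fully mixed profile $\hat x$, called its \emph{anchor}. A profile $x$ \emph{lies in} the cell if $|x(s)/\hat x(s)-1|\le 1/(8m^2)$ for all path sequences $s$ of the leaf.

\begin{lem}\label{lem:label}
For each cell and player $i$, there are at most $2m$ path plans $z_i^j$, indexed by \emph{labels} $j$, with the following property. For every $x$ in the cell, there is a randomized rule that assigns a label to a pure strategy $\omega_i$ drawn from the behavioral strategy of $x_i$, such that for every path sequence $s$
\[
\E\big[\ind(\text{label}=j)\,\omega_i(s)\big]=p_i(j|x_i)\,z_i^j(s).
\]
Here $p_i(\cdot|x_i)$ is the distribution of the label. The plans, the distribution and the rule are computable in polynomial time.
\end{lem}

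The plans $z_i^j$ do not depend on $x$. Once the label is known, the expected path plan is therefore the same whichever strategy in the cell was used. For a joint label $j=(j_1,\dots,j_n)$, let $p_c(j|x)=\prod_i p_i(j_i|x_i)$. We regard $p_c(x)$ as a vector indexed by all pairs of a cell and a joint label, equal to zero outside $c$.

\paragraph{Combining evaluations.}
Suppose that we have a set $\T$ of \emph{records} and a disjoint set $\Q$ of \emph{queries}. A record $t$ is a trunk profile $x^t$ together with a cell $c(t,\ell)$ containing it for every leaf $\ell$. A query $q$ is a profile $x^q$ in a cell $c(q)$ of one leaf $\ell(q)$, together with an evaluation $v^q$ of that leaf at the range $r^q=r^{x^q}$. Let $\mu^q$ be a witness for $v^q$, and set
\[
p^t=\sum_\ell p_{c(t,\ell)}(x^t),\qquad p^q=p_{c(q)}(x^q).
\]
A \emph{weighting} is a nonnegative vector $\lambda$ on $\T\cup\Q$ with $\sum_{t\in\T}\lambda_t=1$. It defines a device $\mu_\lambda$ as follows.
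\begin{enumerate}
\item Draw a record $t$ with probability $\lambda_t$. Draw a pure trunk profile $\omega$ from $x^t$, independently at each information set.
\item At each leaf $\ell$, apply the players' labeling rules for the cell $c=c(t,\ell)$ independently, giving a joint label $j$.
\item Draw a query $q$ with probability proportional to $\lambda_q\,p^q(c,j)$, and draw the profile $\omega'_\ell$ for the subgame at $\ell$ from $\mu^q$. If all of these weights are zero, use a fixed default profile.
\end{enumerate}
The \emph{mismatch} of the weighting is $\Delta(\lambda)=\big\|\sum_{t\in\T}\lambda_tp^t-\sum_{q\in\Q}\lambda_qp^q\big\|_1$.

\begin{thm}\label{thm:glue}
For each leaf $\ell$, let $F_\ell(x;\omega')\in[-1,1]$ be a function of the path plans $x$ and of a pure profile $\omega'$ of the subgame at $\ell$. Assume that it is linear in each player's path plan separately. Then
\[
\Big|\,\E_{\mu_\lambda}\Big[\sum_\ell F_\ell(\omega;\omega'_\ell)\Big]-\sum_{q\in\Q}\lambda_q\,\E_{\omega'\sim\mu^q}\big[F_{\ell(q)}(x^q;\omega')\big]\Big|\le\Delta(\lambda).
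\]
\end{thm}

All proofs appear in the appendices. The utility of an obedient player and the utility of a deviating player both have this form. When the mismatch is small, we can thus analyze incentives as though each leaf had been reached by its own mixture of trunk profiles.

\paragraph{Baselines.}
A \emph{baseline} is a vector $b$ with one entry for each cell and joint label. It assigns the value $\ip{b}{p_c(x)}$ to a leaf under any profile $x$ in the cell $c$, without evaluating the leaf. Like the history baselines of Davis et al., it is indexed by information about all of the players together. Baselines are dual to mismatch, since $\Delta(\lambda)$ is the largest difference between the weighted values of the records and of the queries over all $b$ with $\|b\|_\infty\le1$.

\section{Choosing which public state to evaluate}\label{sec:choose}

\paragraph{Weighted deviations.}
Let $Y$ be the polytope of vectors $\varphi$ that give, for each nonempty trunk sequence $\tau$, a trunk plan from $I(\tau)$ onward scaled by a mass $|\varphi_\tau|\in[0,1]$. Its coordinates are $\varphi(\tau,s)$ for $I(\tau)\sqsubseteq s$, and $|\varphi_\tau|=\sum_a\varphi(\tau,(I(\tau),a))$. The net effect of these deviations on a profile $x$ is
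\begin{equation}\label{eq:Phi}
(\Phi_\varphi x)(s)=\sum_{\tau:\,I(\tau)\sqsubseteq s}x(\tau)\varphi(\tau,s)-x(s)\sum_{\tau\sqsubseteq s}|\varphi_\tau|,
\qquad(\Phi_\varphi x)(\emptyset)=0.
\end{equation}
Every strictly positive $\varphi\in Y$ has a fully mixed \emph{fixed point} $x(\varphi)$ with $\Phi_\varphi x(\varphi)=0$ (see \cite{Farina22} and Lemma~\ref{lem:fixed}). A query $q$ has a regret vector $g^q$, defined by
\begin{equation}\label{eq:g}
\ip{g^q}{\varphi}=\sum_{J\in\I(\ell(q))}r(J^\uparrow)\,v^q(J)\,(\Phi_\varphi x^q)(s(J)).
\end{equation}
The \emph{regret} of a weighting is $\Reg(\lambda)=\max_{\varphi\in Y}\sum_q\lambda_q\ip{g^q}{\varphi}$, which is nonnegative because $0\in Y$. Our goal is a weighting for which $\Reg(\lambda)+\Delta(\lambda)$ is small. By linear programming duality, if there is none then some pair $(\varphi,b)$ satisfies
\begin{equation}\label{eq:cuts}
\ip{b}{p^t}\ge0\quad(t\in\T),\qquad\ip{b}{p^q}\le\ip{g^q}{\varphi}\quad(q\in\Q)
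\end{equation}
with room to spare. In such a pair, the baseline predicts how much $\varphi$ gains at each leaf.

\paragraph{The selection rule.}
We refute candidate pairs one at a time. Given $(\varphi,b)$, we set $x=x(\varphi)$ and compute the baseline value of every leaf. If these values have a nonpositive sum, we add $x$ as a record, which needs no evaluation. Otherwise, \emph{we evaluate the leaf with the largest baseline value}. That value is positive. However, $\ip{g^q}{\varphi}=0$ whatever the evaluation returns, because $x$ is a fixed point. In both cases, the candidate is no longer in the interior of the region (\ref{eq:cuts}).

\paragraph{Keeping the number of cells small.}
Whenever the strategy leading to a leaf moves out of its cell, we must open a new cell, and this adds dimensions to the baseline. An ordinary cutting-plane method could open cells faster than it makes progress. We therefore take the candidate to be the center of a large ellipsoid inside (\ref{eq:cuts}), and add a heavily weighted logarithmic barrier on $\varphi$ to the measure of its size. Any movement of $\log\varphi$ must then be paid for by progress. Pseudocode is given in Appendix~\ref{sec:code}.

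\begin{thm}\label{thm:trunk}
Fix the number of players $n$. Consider a trunk with root $S$, $L$ leaves and path size $m$, a range $r$ at $S$, and $\eps\in(0,1]$. Assume that we can obtain a $\delta$-evaluation of any leaf at any range. Then Algorithm~\ref{alg:main} returns an $(\eps+4Lm\delta)$-evaluation of $(S,r)$, with witness $\mu_\lambda$, after
\[
O\big(L\,m^{n+8}\,(m+\log(L/\eps))^4\big)
\]
leaf evaluations. The algorithm is deterministic. Its remaining work is polynomial in the size of the trunk, $m$, $\log(1/\eps)$, and the bit lengths of $r$ and of the evaluations.
\end{thm}

The evaluations need not be continuous in the range or consistent with one another. This matters in general-sum games, where a subgame can have many equilibria with different values. The linear dependence on $L$ is necessary. A single player searching a binary tree for the one leaf that pays $1$ already needs $\Omega(L)$ evaluations, with $m=O(\log L)$.

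\section{Solving with small memory}\label{sec:memory}

Theorem~\ref{thm:trunk} turns evaluations of the leaves into an evaluation of the root, so it can serve as its own value function. We choose each trunk so that the subgames below it are smaller by a factor of $B$, and we discard all work on a subgame once its evaluation is returned. Each level of recursion multiplies the total work by a factor that depends only polylogarithmically on $B$.

We say that a game has \emph{local size} $k\ge2$ if $k$ bounds the depth of the public tree, the number of children of a public state, each $|\I_i(S)|$, and each $|A(I)|$. We assume that a public state can be generated in $\mathrm{poly}(k)$ time from its path in the public tree. This means listing its children, its information sets with their parents and actions, and, if it is terminal, the sums of $\pi_c(h)u_i(h)$ over each tuple of information sets. Output is written to a stream and does not count as working memory.

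\begin{thm}\label{thm:memory}
Fix the number of players $n$. Consider a perfect-recall game with $N$ public states and local size $k$. Let $\eps\in(0,1]$ and $w=k\log_2(2/\eps)$. For any integer $B\ge2$, a deterministic algorithm writes a description of an $\eps$-EFCE using
\[
\text{time}\quad N\,(Bw)^{O(1)}\,(w\log_2B)^{O(\log_BN)}\qquad\text{and working memory}\quad(Bw)^{O(1)}.
\]
A pure profile can be sampled from this equilibrium, without access to the description, in the same expected time and the same memory. In particular, for any fixed $\alpha>0$, time $N^{1+\alpha}w^{O(1)}$ and memory $w^{O(1)}$ suffice, with exponents that depend on $n$ and $\alpha$.
\end{thm}

When $w=N^{o(1)}$, taking $\log B\approx\sqrt{\log N\log w}$ gives time $N^{1+o(1)}$ and memory $N^{o(1)}$.

\section{Related Work}

EFCE was introduced by von Stengel and Forges \cite{vonStengel08}. Huang and von Stengel \cite{Huang08} computed it in polynomial time with the ellipsoid method of Papadimitriou and Roughgarden \cite{Papadimitriou08}, and Farina and Pipis \cite{Farina24} generalized this approach. We take from these works the idea of refuting a weighted deviation with its fixed point. Each of their cuts evaluates the whole game, while each of ours evaluates at most one leaf. The fixed point for trigger deviations is due to Farina et al.\ \cite{Farina22}, and its multiplicative stability was shown by Anagnostides et al.\ \cite{Anagnostides22}. We prove the form that we need for completeness.

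Zhang et al.\ \cite{Zhang22} also use public states to compute correlated equilibria. They solve the harder problem of finding an optimal equilibrium, in time exponential in the number of private states per public state. Ling and Fang \cite{Ling22} refine a given EFCE within a subgame, in two-player games without chance. In two-player zero-sum games, CFR-D \cite{Burch14} saves memory by solving subgames and keeping only their counterfactual values, and our recursion follows that plan.

In convex minimization, Dong et al.\ \cite{Dong22} and Ghadiri et al.\ \cite{Ghadiri24} choose adaptively which term of a sum to query, and need a number of queries that is nearly linear in the total dimension of the terms. Linear programs of small treewidth can be solved in nearly linear time \cite{Dong21}. These results need a convex problem whose parts share few variables. The direct convex formulation of EFCE does not have this form, because a subgame depends on a distribution over exponentially many pure recommendations. Cells and labels replace that distribution by a small vector.

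Our cutting-plane method builds on the method of inscribed ellipsoids \cite{Tarasov88}, and Lemma~\ref{lem:ellipsoid} is a version of its volume inequality. Refreshing a variable only after it has changed by a fixed ratio is familiar from interior point methods \cite{Cohen19}. We count refreshes with the dyadic argument from the classical Rademacher--Menshov inequality. The labeling rule is a splitting in the sense of Aumann and Maschler \cite{Aumann95}, constructed from the score function used in policy gradient methods \cite{Williams92}.

\section{Conclusion and Future Work}

We showed that a baseline can decide which public state to evaluate, and that this works in general-sum games with any fixed number of players. For shallow games with small public states, the resulting rule needs nearly the minimum number of leaf evaluations. Used recursively, it computes a high-accuracy EFCE in close to linear time while storing only a small part of the game.

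Several limitations remain. Our bounds are exponential in the number of players, because the baseline has an entry for every joint label. Each iteration solves a large convex program, so a practical method would need a cheaper way to keep the strategy stable. Finally, we make no claim about the welfare of the equilibrium that is found.

\appendix

\section{Depth-limited solving with baselines}\label{sec:code}

Let $\eta$ be the largest power of two that is at most $\eps/4$. We use the parameters
\[
\rho=\frac{\eta}{10nLm^2},\qquad\xi=\frac1{32m^3},\qquad\nu=nLm^2,\qquad H=(2m)^n,
\]
\[
\Lambda=\lceil c_0(nm+\ln(L/\eta))\rceil,\qquad C=31\Lambda^3\nu/\xi^2,\qquad M=CH/\nu.
\]
The absolute constant $c_0$ is large enough that $\Lambda\ge\ln(2^m/\rho)$ and $300\Lambda CH<2^\Lambda$. This is possible because $\ln(\Lambda CH)=O(\ln\Lambda+\ln L+n\ln m)$.

We reserve $C$ blocks of $H$ baseline coordinates in advance, and give each new cell an unused block. Let $\mathcal N(\ell)$ be the set of coordinates $(\tau,s)$ of $\varphi$ for which $\tau$ and $s$ are both path sequences of $\ell$. Every coordinate is in some $\mathcal N(\ell)$, and $\sum_\ell|\mathcal N(\ell)|\le\nu$. The pair $(\varphi,b)$ therefore has dimension $D\le\nu+CH\le2CH$. For positive vectors, define the pseudometric
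\[
\dist_\ell(\varphi,\varphi')=\min\Big\{1,\ \max_{e\in\mathcal N(\ell)}|\ln\varphi(e)-\ln\varphi'(e)|\Big\}.
\]

Let $\mathbb B$ be the unit ball of $\R^D$. An ellipsoid $E=(\varphi,b)+W\mathbb B$, with $W$ symmetric and positive definite, is \emph{admissible} if it lies in $[-2,2]^D$, all of its points satisfy (\ref{eq:cuts}), and its center has $\varphi\in Y$ and $\varphi>0$. Only the center is constrained by $Y$. Define
\[
\cost(E)=D\ln2-\ln\det W-M\sum_\ell\sum_{e\in\mathcal N(\ell)}\ln\varphi(e).
\]
The rows of $W$ have norm at most $2$, so $\det W\le2^D$ by Hadamard's inequality. Since also $\varphi\le1$, the cost is nonnegative.

\begin{algorithm}[htb]
\caption{Depth-limited solving with baselines}\label{alg:main}
\begin{algorithmic}[1]
\State $\T\gets\emptyset$, $\Q\gets\emptyset$, $t\gets0$
\While{no weighting has $\Reg(\lambda)+\Delta(\lambda)\le\eta$}
  \State find an admissible $E_t$ with cost within $1/100$ of the infimum; let $(\varphi^t,b^t)$ be its center\label{line:center}
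  \State $x^t\gets x(\varphi^t)$
  \For{each leaf $\ell$}
    \If{$t=0$ or $\dist_\ell(\varphi^{t_\ell},\varphi^t)>\xi$}
      \State open a new cell $c_\ell$ for $\ell$ with anchor $x^t$, and set $t_\ell\gets t$
    \EndIf
    \State $\beta_\ell\gets\ip{b^t}{p_{c_\ell}(x^t)}$
  \EndFor
  \If{$\sum_\ell\beta_\ell\le0$}
    \State add $t$ to $\T$, with profile $x^t$ and cells $(c_\ell)_\ell$
  \Else
    \State choose $\ell$ with the largest $\beta_\ell$, and obtain an evaluation $v^t$ of $(\ell,r^{x^t})$
    \State add $t$ to $\Q$, with profile $x^t$, cell $c_\ell$ and evaluation $v^t$
  \EndIf
  \State $t\gets t+1$
\EndWhile
\State take a weighting with $\Reg(\lambda)+\Delta(\lambda)\le\eta$, and \Return $\lambda$ and $v$ from (\ref{eq:output})
\end{algorithmic}
\end{algorithm}

To define the output, let $\bar v(J')=\sum_{q:\,\ell(q)=\ell}\lambda_qv^q(J')$ for $J'\in\I(\ell)$. For $J\in\I_i(S)$, set
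\begin{equation}\label{eq:output}
V(J)=\max_{\omega_i^*}\sum_{J':\,J'^\uparrow=J}\omega_i^*(s(J'))\,\bar v(J'),
\qquad
v(J)=\min\big\{1,\ \eta\lceil V(J)/\eta\rceil+\eta\big\}.
\end{equation}
The sum is over information sets at the leaves, and the maximum is an ordinary best response computation in the trunk.

\section{Proof of Theorem~\ref{thm:glue}}

We begin by constructing the labels.

\begin{proof}[Proof of Lemma~\ref{lem:label}]
We drop the player index and work with path plans. Let $m'\le m$ be the number of nonempty path sequences. If $m'=0$, a single label suffices. Otherwise, let $\hat\sigma$ be the behavioral strategy of the anchor. For each path sequence $\tau=(I,a)$, define
\[
e^\tau(s)=\hat x(s)\big(\ind(\tau\sqsubseteq s)-\hat\sigma(I,a)\ind(I\sqsubseteq s)\big),
\qquad
\kappa_\tau=\frac{x(\tau)}{\hat x(\tau)}-\frac{x(s(I))}{\hat x(s(I))}.
\]
We have $e^\tau(\emptyset)=0$, $|e^\tau|\le\hat x$, and $\sum_{a'}e^\tau(I',a')=e^\tau(s(I'))$ at every decision $I'$. Hence $z^{\tau,\pm}=\hat x\pm e^\tau/(4m)$ is a path plan. The labels are the pairs $(\tau,\pm)$, with
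\[
p(\tau,\pm\,|\,x)=\frac1{2m'}\pm2m\kappa_\tau.
\]
These sum to one. They are nonnegative because $|\kappa_\tau|\le1/(4m^2)$ in the cell.

At every decision $I$ we have $\sum_a\hat\sigma(I,a)\kappa_{(I,a)}=0$. Thus $\sum_\tau\kappa_\tau e^\tau(s)=\hat x(s)\sum_{\tau\sqsubseteq s}\kappa_\tau$, and this telescopes to $x(s)-\hat x(s)$. It follows that
\begin{equation}\label{eq:bary}
\sum_jp(j|x)\,z^j=x.
\end{equation}

Next we define the rule. For a difference $d$ of two path plans, and a pure strategy $\omega$ that takes action $a_I$ at $I$, let
\[
G_d(\omega)=\sum_I\left(\frac{d(I,a_I)}{x(I,a_I)}-\frac{d(s(I))}{x(s(I))}\right),
\]
where the sum is over the player's decisions on the path. When $\omega$ is drawn from $x$, the terms are independent and have mean zero. Conditioned on $\omega(s)=1$, the terms with $I\sqsubseteq s$ telescope to $d(s)/x(s)$, and the other terms still have mean zero. Therefore $\E[\omega(s)G_d(\omega)]=d(s)$ for all path sequences $s$, including $\emptyset$.

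Given $\omega$, we assign label $j$ with probability $p(j|x)\,(1+G_{z^j-x}(\omega))$. These numbers sum to one by (\ref{eq:bary}), since $G_d$ is linear in $d$. They are nonnegative because
\[
|G_{z^j-x}(\omega)|\le2m\cdot\frac{1/(4m)+1/(8m^2)}{1-1/(8m^2)}<1.
\]
Finally, $\E[\ind(\text{label}=j)\,\omega(s)]=p(j|x)\,(x(s)+z^j(s)-x(s))=p(j|x)z^j(s)$.
\end{proof}

To prove the theorem, let $P=\sum_{t\in\T}\lambda_tp^t$ and $Q=\sum_{q\in\Q}\lambda_qp^q$. For a cell $c$ of leaf $\ell$ and a joint label $j$, let $z^{c,j}$ be the profile of the corresponding label plans. Let $f(c,j)\in[-1,1]$ be the expectation of $F_\ell(z^{c,j};\omega')$ when $\omega'$ is drawn as in step 3 of the device.

Given the record $t$, the players' pure strategies and labels are independent across players. Step 3 depends only on $(c,j)$. By Lemma~\ref{lem:label} and linearity in each player's plan,
\[
\E_{\mu_\lambda}\Big[\sum_\ell F_\ell(\omega;\omega'_\ell)\Big]=\sum_{c,j}P(c,j)f(c,j).
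\]
On the other hand, (\ref{eq:bary}) gives $F_{\ell(q)}(x^q;\omega')=\sum_jp^q(c(q),j)\,F_{\ell(q)}(z^{c(q),j};\omega')$. By the definition of step 3,
\[
\sum_{q\in\Q}\lambda_q\E_{\mu^q}\big[F_{\ell(q)}(x^q;\omega')\big]=\sum_{c,j}Q(c,j)f(c,j).
\]
The two expressions differ by at most $\|P-Q\|_1=\Delta(\lambda)$. \qed

\section{Proof of Theorem~\ref{thm:trunk}}

We first show that the algorithm is well defined and bound its iterations. We then verify its output and its running time.

\subsection{Number of evaluations}

The first lemma shows that $x^t$ always lies in the current cell of every leaf.

\begin{lem}\label{lem:fixed}
For each strictly positive $\varphi\in Y$, there is a unique profile of plans $x(\varphi)$ with $\Phi_\varphi x(\varphi)=0$, and it is fully mixed. If $\dist_\ell(\varphi,\varphi')\le\xi$, then $x(\varphi')$ lies in the cell of $\ell$ with anchor $x(\varphi)$.
\end{lem}

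\begin{proof}
We construct $x$ from the top down. At a decision $I$, set
\[
d=\sum_{\tau\sqsubseteq s(I)}|\varphi_\tau|,\qquad f(a)=\sum_{\tau:\,I(\tau)\sqsubseteq s(I)}x(\tau)\,\varphi(\tau,(I,a)).
\]
Both are zero if $s(I)=\emptyset$. The equation already satisfied at $s(I)$ gives $\sum_af(a)=d\,x(s(I))$. The equations at $I$ are
\begin{equation}\label{eq:local}
x(I,a)\big(d+|\varphi_{(I,a)}|\big)=f(a)+\sum_{a'}x(I,a')\,\varphi((I,a'),(I,a)).
\end{equation}
If $s(I)=\emptyset$, their unique normalized solution is the stationary distribution of the Markov chain on $A(I)$ with rate $\varphi((I,a'),(I,a))$ from $a'$ to $a$.

Otherwise $d>0$, and the system is strictly diagonally dominant, so its solution is unique. Let $\pi^{a_0}$ be the stationary distribution after adding $d$ to every rate into $a_0$. Substitution shows that
\begin{equation}\label{eq:solution}
x(I,a)=\sum_{a_0}\frac{f(a_0)}{d}\,\pi^{a_0}(a)
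\end{equation}
solves (\ref{eq:local}). These values are positive and sum to $x(s(I))$, as required of a plan.

For stability, note that the construction on the path to $\ell$ uses only coordinates in $\mathcal N(\ell)$. The Markov chain tree theorem \cite{Anantharam89} states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of the rates on the tree. If each coordinate changes by a factor within $e^{\pm\xi}$, each stationary probability thus changes by a factor within $e^{\pm2(|A(I)|-1)\xi}$. The ratio $f(a_0)/d$ changes by a factor within $e^{\pm2\xi}$, in addition to the change in the earlier values $x(\tau)$.

By induction using (\ref{eq:solution}), $\ln x(s)$ changes by at most $2\xi\sum_{I\sqsubseteq s}|A(I)|\le2m\xi=1/(16m^2)$. The ratio of the two plans is therefore within $1/(8m^2)$ of one.
\end{proof}

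Next, we need a geometric fact that measures the progress made by a cut.

\begin{lem}\label{lem:ellipsoid}
Let $E$ and $E'$ be ellipsoids, where the center of $E$ is not in the interior of $E'$. Then their convex hull contains an ellipsoid $E''$, centered at the midpoint of their centers, with $\vol(E'')^2\ge\frac{33}{32}\vol(E)\vol(E')$.
\end{lem}

\begin{proof}
After an affine map, $E=\mathbb B$ and $E'=o+W\mathbb B$, where $W$ is symmetric and positive definite and $\|W^{-1}o\|\ge1$.

Suppose that $W$ has an eigenvalue at most $1/4$. Take $E''=o/2+\frac12(\mathrm{Id}+W)\mathbb B$, whose points are midpoints of points in $E$ and $E'$. Each eigenvalue $\zeta$ contributes a factor $(1+\zeta)^2/(4\zeta)\ge1$ to the volume ratio, and the small one contributes at least $25/16$.

Otherwise, $o^\top W^{-1}o\ge\frac14\|W^{-1}o\|^2\ge\frac14$. For a direction $y$, let $a_1=\|y\|$, $a_2=\|Wy\|$, $a_3=\ip{y}{o}/2$ and $a_4=(a_1-a_2)/2$. The support function of the convex hull, measured from $o/2$, is
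\[
\max(a_1-a_3,\ a_2+a_3)=\tfrac12(a_1+a_2)+|a_3-a_4|.
\]
Its square is at least
\[
a_1a_2+a_4^2+(a_3-a_4)^2\ \ge\ a_1a_2+a_3^2/2\ \ge\ y^\top(W+oo^\top/8)\,y.
\]
The hull therefore contains $E''=o/2+(W+oo^\top/8)^{1/2}\mathbb B$. The claim follows from $\det(W+oo^\top/8)=(1+o^\top W^{-1}o/8)\det W\ge\frac{33}{32}\det W$.
\end{proof}

Let $\Psi_t$ be the infimum of the cost over admissible ellipsoids at iteration $t$.

\begin{lem}\label{lem:potential}
If iteration $t$ is entered, then $0\le\Psi_t\le3\Lambda CH$. Moreover, for every $t'<t$,
\begin{equation}\label{eq:key}
\Psi_t-\Psi_{t'}\ \ge\ \frac1{100}+\frac M5\sum_\ell\dist_\ell(\varphi^{t'},\varphi^t)^2.
\end{equation}
\end{lem}

\begin{proof}
For any weighting,
\[
\Reg(\lambda)+\Delta(\lambda)=\max_{\varphi\in Y,\ \|b\|_\infty\le1}\Big[\sum_{t''\in\T}\lambda_{t''}\ip{b}{p^{t''}}+\sum_{q\in\Q}\lambda_q\big(\ip{g^q}{\varphi}-\ip{b}{p^q}\big)\Big].
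\]
The loop has not stopped, so the minimum over weightings exceeds $\eta$. Linear programming duality gives $\varphi^*\in Y$ and $\|b^*\|_\infty\le1$ with $\ip{b^*}{p^{t''}}\ge\eta$ for all records and $\ip{b^*}{p^q}\le\ip{g^q}{\varphi^*}$ for all queries. If there are no records, $\varphi^*=0$ and $b^*=0$ have these properties.

Let $\varphi^\circ\in Y$ give every trigger mass one and the uniform continuation. Its coordinates are at least $2^{-m}$. Consider the ball of radius $\rho$ centered at
\[
\Big((1-\rho)\varphi^*+\rho\varphi^\circ,\ \ b^*-\frac{\eta}{2L}\ind\Big).
\]
This ball lies in $[-2,2]^D$. Each $p^q$ is a probability vector, and (\ref{eq:Phi}) and (\ref{eq:g}) give $\|g^q\|_1\le2nm^2$. The shift of $b^*$ creates slack $\eta/(2L)$ in each query constraint, and the other changes use at most $(4nm^2+1)\rho\le\eta/(2L)$. The vector of a record is nonnegative with sum $L$, so its constraint has value at least $\eta-\eta/2-L\rho>0$ throughout the ball. The ball is therefore admissible. Its cost is at most $D\ln(2/\rho)+M\nu\ln(2^m/\rho)\le3\Lambda CH$.

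For (\ref{eq:key}), consider the constraint added at iteration $t'$. If it is a record constraint, it has a nonzero normal and is tight or violated at $(\varphi^{t'},b^{t'})$. If it is a query constraint, it is violated there, because $\beta_\ell>0=\ip{g^{t'}}{\varphi^{t'}}$. In either case, the center of $E_{t'}$ is not in the interior of $E_t$.

Both ellipsoids are admissible at iteration $t'$, and so is the ellipsoid $E''$ from Lemma~\ref{lem:ellipsoid}. Writing $\theta_e=\ln\varphi^t(e)-\ln\varphi^{t'}(e)$, we get
\[
2\Psi_{t'}\le2\cost(E'')\le\cost(E_{t'})+\cost(E_t)-\ln\tfrac{33}{32}-M\sum_\ell\sum_{e\in\mathcal N(\ell)}2\ln\cosh(\theta_e/2).
\]
The two costs on the right sum to at most $\Psi_{t'}+\Psi_t+2/100$. The result follows from $\ln\frac{33}{32}>\frac3{100}$ and $2\ln\cosh(\theta/2)\ge\frac15\min(1,\theta^2)$.
\end{proof}

It is important that (\ref{eq:key}) holds for all pairs of iterations, since many small steps could otherwise add up to a large movement. We use it at every time scale to count the cells.

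\begin{lem}\label{lem:cells}
Every iteration that is entered has $t\le300\Lambda CH$, and at most $C$ cells are opened.
\end{lem}

\begin{proof}
We proceed by induction on $t$. Suppose that the reserved blocks were sufficient before iteration $t$, so that Lemma~\ref{lem:potential} applies up to $t$. Applying (\ref{eq:key}) to consecutive iterations gives $t\le100\Psi_t\le300\Lambda CH<2^\Lambda$.

Call an interval $[a2^\kappa,(a+1)2^\kappa]\subseteq[0,t]$, with integers $a,\kappa\ge0$, \emph{dyadic}. There are at most $\Lambda$ possible lengths. For such an interval $X$, let $\dist_\ell(X)$ be the distance between the vectors $\varphi$ at its endpoints. Summing (\ref{eq:key}) over the intervals of each length, and then over lengths, gives
\[
\sum_{X}\sum_\ell\dist_\ell(X)^2\le\Lambda\cdot\frac5M\cdot3\Lambda CH=15\Lambda^2\nu.
\]

Suppose that leaf $\ell$ opens consecutive cells at times $t_1<t_2\le t$. The interval $[t_1,t_2]$ is a concatenation of at most $2\Lambda$ dyadic intervals. By the triangle and Cauchy--Schwarz inequalities, $\xi^2\le2\Lambda\sum_X\dist_\ell(X)^2$, where the sum is over these pieces. Different pairs of consecutive cells of $\ell$ use different pieces. The number of cells needed through iteration $t$ is therefore at most
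\[
L+\frac{2\Lambda}{\xi^2}\cdot15\Lambda^2\nu\le C.\qedhere
\]
\end{proof}

Each iteration evaluates at most one leaf. The number of evaluations is thus $O(\Lambda CH)=O(Lm^{n+8}\Lambda^4)$, and $\Lambda=O(m+\log(L/\eps))$ for fixed $n$.

\subsection{Correctness of the output}

The final weighting has $\Reg(\lambda)\le\eta$ and $\Delta(\lambda)\le\eta$. Comparing total masses in the definition of $\Delta$ gives $\sum_q\lambda_q\le L+\eta\le2L$. We verify the three conditions for $v$ and $\mu_\lambda$.

Each use of Theorem~\ref{thm:glue} below takes $F_\ell$ to be the part of a utility or counterfactual value that comes from plays through $\ell$. This lies in $[-1,1]$ for pure path plans. It is linear in each player's path plan, so it lies in $[-1,1]$ for all path plans. For $J\in\I_i(S)$, a sum over $J'$ inside a sum over $q$ runs over the information sets at $\ell(q)$ with $J'^\uparrow=J$.

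\paragraph{Condition (E1).}
For any pure strategy $\omega_i^*$, Theorem~\ref{thm:glue} and (E1) at the leaves give
\[
\E_{\mu_\lambda}[u_r(J|\omega_i^*,\omega_{-i})]\le\eta+\sum_q\lambda_q\sum_{J'}\omega_i^*(s(J'))\,v^q(J')\le\eta+V(J).
\]
The left side lies in $[-1,1]$. It is therefore at most $v(J)$, and $v(J)\in[-1,1]$.

\paragraph{Condition (E2).}
Let $\omega_i^*$ attain $V(J)$. Define $\varphi\in Y$ by giving mass one and continuation $\omega_i^*$ to every sequence $(I,a)$ with $I^\uparrow=J$ and $s(I)=\emptyset$, and mass zero to all others. Then $(\Phi_\varphi x)(s)=\omega_i^*(s)-x(s)$ for sequences below $J$, and it is zero for all other sequences. The bound $\Reg(\lambda)\le\eta$ gives
\[
r(J)V(J)-\sum_q\lambda_q\sum_{J'}r^q(J')v^q(J')\le\eta.
\]
Using Theorem~\ref{thm:glue}, (E2) at the leaves, and $v(J)\le V(J)+2\eta$, we obtain
\[
r(J)\,\E_{\mu_\lambda}[u_r(J|\omega)]\ \ge\ \sum_q\lambda_q\sum_{J'}\big(r^q(J')v^q(J')-\delta\big)-\eta\ \ge\ r(J)v(J)-4\eta-2Lm\delta.
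\]

\paragraph{Condition (E3).}
Fix a deviation of player $i$. Its triggers in the trunk, with their continuations restricted to the trunk, define a point $\varphi\in Y$. Its triggers at or below a leaf $\ell$ form a deviation in that subgame. Let $\Gamma_\ell(x;\omega')$ be the gain of the latter at range $r^x$ when $\omega'$ is recommended.

At most one trigger fires on any play. Set $y^\tau(s)=0$ unless $I(\tau)\sqsubseteq s$. The deviating utility minus the obedient utility, on plays through $\ell$, is then
\[
\Gamma_\ell(x;\omega')+\sum_{J\in\I_i(\ell)}r(J^\uparrow)\sum_\tau\Big[x(\tau)\,y^\tau(s(J))\,u_{r^x}(J|y^\tau,\omega'_{-i})-\ind(\tau\sqsubseteq s(J))\,x(s(J))\,u_{r^x}(J|\omega')\Big],
\]
where $\tau$ runs over the trunk triggers. Every $\tau$ that contributes is a path sequence of $\ell$, so both utilities have the form required by Theorem~\ref{thm:glue}.

Now set $x=x^q$ and take the expectation over $\mu^q$. By (E3), the first term is at most $\delta$. We apply (E1) to the first part of each bracket and (E2) to the second. For each $J$, at most one trigger has $\tau\sqsubseteq s(J)$, so the expectation is at most $\ip{g^q}{\varphi}+(m+1)\delta$. Applying Theorem~\ref{thm:glue} to each of the two utilities, the gain under $\mu_\lambda$ is at most
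\[
2\Delta(\lambda)+\Reg(\lambda)+2L(m+1)\delta\le3\eta+4Lm\delta.
\]

Since $4\eta\le\eps$, the output is an $(\eps+4Lm\delta)$-evaluation.

\subsection{Running time}

The loop condition is a linear program of polynomial size. Line~\ref{line:center} is a convex program in the center $o=(\varphi,b)$ and the matrix $W$. Its objective is convex, and containment in a halfspace $\ip{a}{\cdot}\le a_0$ is the convex constraint $\ip{a}{o}+\|Wa\|\le a_0$.

If an admissible ellipsoid has cost at most $3\Lambda CH+1$, then the coordinates of $\varphi$ and the eigenvalues of $W$ are at least $2^{-\mathrm{poly}(D,\Lambda)}$. We may impose such lower bounds, which makes the objective Lipschitz with constant $2^{\mathrm{poly}(D,\Lambda)}$. Halving the radius of the ball in Lemma~\ref{lem:potential} shows that the feasible set contains a ball of radius $2^{-\mathrm{poly}(D,\Lambda)}$ within its affine hull. This hull is given by the flow constraints of $Y$. The ellipsoid method \cite{GLS88} thus finds an admissible ellipsoid with cost within $1/200$ of the infimum in polynomial time.

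To prevent bit lengths from growing between iterations, we shrink this ellipsoid by a factor of $1-1/(1000D)$ and round its center to $\mathrm{poly}(D,\Lambda)$ bits. We keep $\varphi$ in $Y$ by rounding the mass and the behavioral probabilities of each continuation. By the lower bounds above, the rounded ellipsoid lies inside the original one, and its cost increases by less than $1/200$.

The fixed point $x^t$ is the unique solution of a linear system whose coefficients come from $\varphi^t$. It therefore has $\mathrm{poly}(D,\Lambda)$ bits, regardless of the bit lengths of $r$ and of the evaluations. All constraints have polynomial length, and there are polynomially many iterations. \qed

\section{Proof of Theorem~\ref{thm:memory}}

Let $N(S)$ be the number of public states at or below $S$. For a nonterminal $S$, we use the trunk of all nonterminal states $S'$ at or below $S$ with $N(S')>N(S)/B$. States at the same depth have disjoint subtrees, so the trunk has fewer than $B$ states at each depth. It has at most $\bar L=Bk^2$ leaves, and we can take $m=k^3+1$. Each leaf is terminal or has size at most $N(S)/B$. Two depth-first traversals find the trunk, in time $N(S)\,\mathrm{poly}(B,k)$ and memory $\mathrm{poly}(B,k)$.

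Let $\eps_0$ be the largest power of two that is at most $\eps$, and let $\eps_{j+1}$ be the largest power of two that is at most $\eps_j/(8\bar Lm)$. We define a procedure $\textsc{Solve}(S,r,j)$.
\begin{itemize}
\item If $S$ is terminal, it returns the counterfactual values, rounded up to multiples of $\eps_j$.
\item Otherwise, it runs Algorithm~\ref{alg:main} on the trunk of $S$ with accuracy $\eps_j/2$, and evaluates leaves by calling $\textsc{Solve}$ at level $j+1$.
\end{itemize}
In the first case the result is an $\eps_j$-evaluation by definition. In the second, this follows from Theorem~\ref{thm:trunk} and induction on the height of $S$, since $\eps_j/2+4\bar Lm\eps_{j+1}\le\eps_j$. The witness of the level-$0$ call at the root is thus an $\eps$-EFCE. Each call writes its cells, records, queries and weighting to the output, and together these describe the witness.

\paragraph{Memory.}
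Each level moves strictly down the public tree, so $j\le k$ and $\log(1/\eps_j)=O(\log(2/\eps)+k\log(Bk))$. Returned values are multiples of a power of two that is at least $\eps_j/8$. The bit length of a range grows additively by $(Bw)^{O(1)}$ at each level. Each active call therefore uses $(Bw)^{O(1)}$ memory, and at most $k+1$ calls are active at once.

\paragraph{Time.}
By Theorem~\ref{thm:trunk}, each call makes at most $BZ$ recursive calls, for some $Z=(w\log_2B)^{O(1)}$ with $Z\ge k^2$. There are thus at most $(BZ)^j$ calls at level $j$. A nonterminal call at that level has $N(S)\le N/B^j$, so $j\le\log_BN$. Its own work, including its calls to terminal states, is at most $(N/B^j)(Bw)^{O(1)}$. The total time is at most
\[
\sum_{j\le\log_BN}(BZ)^j\,\frac N{B^j}\,(Bw)^{O(1)}\le N\,Z^{\log_BN}\,(Bw)^{O(1)}.
\]

\paragraph{Sampling.}
To sample from the witness for $(S,r,j)$, we run $\textsc{Solve}(S,r,j)$ without writing output and carry out the device of Section~\ref{sec:framework}. We write the pure trunk profile and draw a query $q$ for each leaf $\ell$. We then sample recursively from $(\ell,r^q,j+1)$, or write the default profile if no query is available. Because $\textsc{Solve}$ is deterministic, running it again reproduces the witness $\mu^q$. All probabilities are rationals of polynomial length, so they can be sampled exactly by rejection in expected polynomial time.

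The sampler starts at most $\bar L^j\le(BZ)^j$ runs at level $j$. By the calculation above, each costs at most $(N/B^j)Z^{\log_BN-j}(Bw)^{O(1)}$. Summing over levels gives the same time bound, and the memory bound is unchanged.

Finally, take $B=\lceil w^\gamma\rceil$ for a constant $\gamma\ge1$. Then $Z^{\log_BN}=N^{\log Z/\log B}$, and $\log Z/\log B=O((1+\log\gamma)/\gamma)$. This is at most $\alpha$ when $\gamma$ is large enough in terms of $n$ and $\alpha$. \qed

\end{document}
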